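# Consensus-Based Sampling: Convergence and Collapse in the Infinite Time-and-Ensemble Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based sampling (CBS) approximates a distribution from function values alone, by repeatedly refitting a Gaussian to a Softmax-weighted ensemble. Beyond Gaussian targets, the existing convergence theory is one-dimensional, local, and restricted to infinite ensembles. We prove that for every log-concave target, in every dimension and at every inverse temperature $\beta$, mean-field CBS has exactly one nondegenerate steady state, which attracts every Gaussian initialization. The exponential rate is at least $1-2\sqrt{1+\beta}/(2+\beta)$, whatever the target and the dimension. We then study the memoryless scheme with $J$ particles on smooth, strongly log-concave targets in dimension $d$. If $\log J\gtrsim d\log d$, it is ergodic and tracks its mean-field limit with error $O(J^{-1/2})$, uniformly in time. If $\log J\le d/\log^5d$ and $d$ is large, it has no nondegenerate stationary law. At fixed temperature, stability therefore requires a nearly exponential number of particles, even for a Gaussian target.

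## 1 Introduction

Many posteriors in machine learning are defined through a simulator that can be evaluated but not differentiated. Consensus-based sampling [1] was designed for this setting. It scores an ensemble of particles, converts the scores to Softmax weights, and moves the particles using the weighted mean and covariance. The method is parallel and affine invariant. Closely related updates are used in policy search [2, 3].

The ensemble generates its exploration noise from its own covariance, so estimation errors compound multiplicatively. When the Softmax saturates, a few particles carry most of the weight and the covariance becomes nearly singular. This raises two questions. Does the method converge with infinitely many particles? If so, does a finite ensemble follow that limit for all time?

Carrillo, Hoffmann, Stuart and Vaes [1] answer the first question for Gaussian targets. For other targets, their sampling results assume one dimension, a smooth strongly convex potential, a large $\beta$, and an initialization near the Laplace approximation. They give numerical evidence of a much larger basin of attraction. For the second question, mean-field limits are known on bounded time intervals [4]. Bounds uniform in time are available for consensus-based *optimization* [5], where the ensemble contracts to a point. Recent work also treats optimization variants with persistent noise [6, 7]. To our knowledge, both questions have remained open for sampling, where the covariance has to sustain itself.

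We establish the following results.

1. For every log-concave target, mean-field CBS converges globally to a unique steady state, in discrete and continuous time. The bound is non-asymptotic, and the target and dimension enter only through the initial divergence (Theorem 4.2).
2. As a consequence, Gaussian variational inference with a Rényi divergence of order in $(0,1)$ has no spurious stationary points on log-concave targets (Corollary 4.3).
3. For the memoryless particle scheme, we prove ergodicity and uniform-in-time propagation of chaos at the Monte Carlo rate (Theorem 4.5).
4. We show that the required value of $\log J$ is optimal up to logarithmic factors (Theorem 4.6).

Section 2 defines the dynamics, and Section 3 identifies a quantity that they decrease. Section 4 states the main results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Background

**Setup.** The target is $\pi\propto e^{-f}$ on $\mathbb R^d$. It is *log-concave* if $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and $0<\int e^{-f}<\infty$. Fix $\beta>0$, and put $H=\beta f$ and $\lambda=1/(1+\beta)$. For a probability measure $\rho$, let $\mathcal M(\rho)$ and $\mathcal S(\rho)$ be the mean and covariance of the probability measure proportional to $e^{-H}\rho$. CBS with memory $\alpha\in[0,1)$ is the recursion

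$$x^j_{n+1}=\alpha x_n^j+(1-\alpha)\mathcal M(\rho_n^J)+\sqrt{(1-\alpha^2)\,\mathcal S(\rho_n^J)/\lambda}\;\xi_n^j. \tag{1}$$

Here $\rho_n^J$ is the empirical measure of $x_n^1,\dots,x_n^J$, and the $\xi^j_n$ are independent standard Gaussian vectors.

**The Mean-Field Limit.** Replacing $\rho_n^J$ by the law of a particle gives the mean-field dynamics. These preserve Gaussians. Their steady states are Gaussian too, being stationary laws of Gaussian autoregressions [1].

Write $q_\theta=\mathcal N(m,C)$ for $\theta=(m,C)$ in $\Theta=\mathbb R^d\times\{C\succ0\}$. With $\tau=1-\alpha$, the parameters follow

$$\theta_{n+1}=\mathcal T\theta_n:=\theta_n+\tau v(\theta_n),\qquad v(\theta)=\Big(\mathcal M(q_\theta)-m,\ (1+\alpha)\big(\mathcal S(q_\theta)/\lambda-C\big)\Big). \tag{2}$$

We assign time $t=\tau n$ to step $n$. The value $\alpha=1$ denotes the flow $\dot\theta=v(\theta)$. It describes the continuous-time sampler $dx=(\mathcal M-x)\,dt+\sqrt{2\mathcal S/\lambda}\,dW$.

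**Affine-Invariant Geometry.** We measure a tangent vector $(b,B)$ at $\theta$ by

$$\|(b,B)\|_\theta^2=b^\top C^{-1}b+\frac{\lambda}{2(1+\alpha)}\big\|C^{-1/2}BC^{-1/2}\big\|_F^2 .$$

Let $\mathsf d$ be the resulting Riemannian distance, and let $\delta(\theta)=\|v(\theta)\|_\theta$. Affine changes of variable act transitively by isometries, so $\mathsf d$ is complete. They also commute with the dynamics and preserve log-concavity. Any computation at a single $\theta$ can therefore be done at $\theta=(0,I)$.

**The Finite-Ensemble Chain.** For $\alpha=0$, the scheme (1) is a Markov chain $\theta^J_n=(m_n^J,C_n^J)$. It draws $J$ independent particles from $q_{\theta_n^J}$ and sets $\theta^J_{n+1}=(\mathcal M(\rho^J_n),\mathcal S(\rho_n^J)/\lambda)$. If $f$ is finite and $J>d$, the chain stays in $\Theta$ almost surely.

## 3 Warm-Up: a Lyapunov Function for the Mean-Field Dynamics

Define

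$$\mathcal D(\theta)=-\log\frac{\int q_\theta\,\pi^\beta}{\|q_\theta\|_{L^{1+\beta}}\,\|\pi\|^\beta_{L^{1+\beta}}}.$$

Hölder's inequality gives $\mathcal D\ge0$, with equality exactly when $q_\theta=\pi$.

**Lemma 3.1 (Descent).** *For a log-concave target and $\alpha<1$,*
$$\mathcal D(\mathcal T\theta)\le\mathcal D(\theta)-\tfrac1{16}\lambda^3\tau\min\{1,\delta(\theta)^2\}.$$
*For $\alpha=1$, the flow exists for all $t\geq0$ and $\dot{\mathcal D}\le-\frac1{16}\lambda^3\min\{1,\delta^2\}$.*

**A Variational Interpretation.** Put $a=1-\lambda$, $\tilde q=\mathcal N(m,\lambda C)$ and $\tilde\pi\propto\pi^{1+\beta}$. Then

$$\mathcal D(\theta)=-\log\int\tilde q^{\,1-a}\,\tilde\pi^{\,a}, \tag{3}$$

which is a positive multiple of the Rényi divergence of order $a$. For $\alpha=0$, recursion (2) is Minka's moment-matching iteration for this divergence [8], whose monotonicity is known [9]. Our proof of Lemma 3.1 adapts the usual expectation-maximization argument to $\alpha>0$. Descent alone does not exclude multiple steady states, and it gives no exponential rate.

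## 4 Long-Time Behaviour of Consensus-Based Sampling

### 4.1 The Linearized Update and a Variance Inequality

At $\theta=(0,I)$, the derivative of $v$ is given by covariances of quadratic polynomials under $\nu\propto e^{-H}q_\theta$. This measure is *1-uniformly log-concave*, meaning that its density is $e^{-|z|^2/2}$ times a log-concave function. At a steady state its covariance is $\lambda I$. These two facts force contraction.

**Proposition 4.1.** *Let $\nu$ be 1-uniformly log-concave with $\operatorname{Cov}(\nu)\preceq p^2I$, where $0<p\le1$. Every quadratic polynomial $\phi$ satisfies*
$$\operatorname{Var}_\nu\phi\le\frac{2p}{1+p^2}\Big(|\mathbb E_\nu\nabla\phi|^2+\tfrac12\mathbb E_\nu|\nabla\phi-\mathbb E_\nu\nabla\phi|^2\Big).$$

The factor $\frac12$ comes from the $L^2$ argument of Cordero-Erausquelin, Fradelizi and Maurey [10]. Their result has been used to characterize the position of maximal Gaussian measure of a symmetric convex body [11]. We obtain the prefactor by inserting Klartag's improved Lichnerowicz inequality [12] into that argument. No symmetry is needed.

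### 4.2 Main Result – Global Convergence at a Universal Rate

Set
$$\mu=1-\frac{2\sqrt{1+\beta}}{2+\beta}\in(0,1).$$

**Theorem 4.2.** *Let $\beta>0$ and $0<\mu'<\mu$. There is a constant $K$, depending only on $\beta$ and $\mu'$, such that the following holds for every $d$, every log-concave target and every $\alpha\in[0,1]$.*

*The field $v$ has exactly one zero $\theta_*\in\Theta$. It is independent of $\alpha$ and minimizes $\mathcal D$. From every $\theta_0\in\Theta$, the state $\theta(t)$ at time $t$ satisfies*
$$\mathsf d(\theta(t),\theta_*)\le e^{-\mu'(t-t_0)}\qquad\text{for all } t\ge t_0:=K\,\mathcal D(\theta_0).$$

For Gaussian targets the exact rate of the flow is $\beta/(1+\beta)$ [1]. The theorem gives a positive rate depending only on $\beta$ for the whole log-concave class, including nonsmooth targets and uniform measures on convex bodies.

**Corollary 4.3 (Rényi Variational Inference).** *For every log-concave $\tilde\pi$ and $a\in(0,1)$, the objective (3) has exactly one stationary point among nondegenerate Gaussians $\tilde q$. It is the global minimizer.*

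### 4.3 Main Result – Finite Ensembles, Uniformly in Time

Finite ensembles need some regularity. If $\pi$ has bounded support, for example, all the particles can fall outside it.

**Assumption 4.4.** $f\in C^2(\mathbb R^d)$, and $\ell I\preceq\nabla^2f\preceq\kappa\ell I$ for some $\ell>0$ and $\kappa\ge1$.

**Theorem 4.5.** *Let $\alpha=0$ and let Assumption 4.4 hold. There is $K_0=K_0(\beta,\kappa)$ such that the following holds whenever $\log J\ge K_0\,d\log(d+1)$.*

1. *The chain $\theta^J_n$ has a unique invariant law on $\Theta$, and converges to it in total variation from every initial state.*
2. *If $\theta_0^J=\theta_0$, then for $1\le k\le J$,*
$$\sup_{n\ge0}\mathbb E\big[1\wedge|\theta_n^J-\theta_n|^2\big]\le\frac KJ,\qquad \sup_{n\ge0}\big\|\operatorname{Law}(x_n^1,\dots,x_n^k)-q_{\theta_n}^{\otimes k}\big\|_{\rm TV}\le K\sqrt{\frac kJ}.$$
*Here $|\cdot|$ is the Euclidean norm, and $K$ depends only on $f$, $\beta$ and $\theta_0$.*

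Contraction of the mean-field map is not enough for this result. For any fixed $J$, the chain can reach states where the Softmax saturates and the mean-field approximation fails. We show that at such states the decrease in potential outweighs the damage to the smallest eigenvalue of the covariance.

### 4.4 On the Collapse of Smaller Ensembles

**Theorem 4.6.** *Let $\alpha=0$ and $\beta>0$. There are $d_0,c>0$, depending only on $\beta$, such that if*
$$d\ge d_0,\qquad d<J\le\exp\big(d/\log^5d\big),$$
*then for every finite convex $f$ the chain has no invariant probability measure on $\Theta$. Under Assumption 4.4, moreover,*
$$\mathbb E\log\det C_n^J\le K-c\,\frac{nd}{\log d},$$
*with $K$ independent of $n$.*

Accurate importance sampling is known to need exponentially many samples in many high-dimensional problems [13]. That does not imply Theorem 4.6. The ensemble could in principle shrink until its weights are well spread, and then equilibrate at a biased covariance. The theorem excludes every such equilibrium. Its proof compares the growth rates of volumes of different dimensions, as in the theory of random matrix products [14].

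## 5 Discussion

**The Cost of the Method.** In the mean-field limit, CBS is a globally convergent variational method. For fixed $\alpha<1$ and $\beta$, it reaches accuracy $\varepsilon$ in $O(\mathcal D(\theta_0)+\log(1/\varepsilon))$ iterations. The main cost of high dimension lies in the ensemble. For fixed $\beta$ and $\kappa$, the memoryless scheme becomes stable when $\log J$ is of order $d$, up to logarithmic factors.

**Limitations and Open Questions.** Theorem 4.2 covers every $\alpha$, but assumes a Gaussian initial law. For $\alpha=0$ the law is Gaussian after one step in any case. The two finite-ensemble theorems are proved only for $\alpha=0$, because they use the conditional independence of the particles. Extending them to $\alpha>0$ and closing the logarithmic gap between them remain open.

## Appendix A. Preliminaries: Log-Concave Inequalities

Matrix norms without a subscript are operator norms. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We write $\Phi$ for the standard normal distribution function. Derivatives of convex functions of one variable are right derivatives. The constants $c,K>0$ may change from line to line.

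**(F1)** A 1-uniformly log-concave measure has covariance $\preceq I$ [15]. Conversely, a density $e^{-W}$ with $0\preceq\nabla^2W\preceq P$ has covariance $\succeq P^{-1}$, by the Cramér–Rao inequality.

**(F2)** If $\nu$ is 1-uniformly log-concave, then every smooth $\phi$ satisfies $\operatorname{Var}_\nu\phi\le\|\operatorname{Cov}\nu\|^{1/2}\,\mathbb E_\nu|\nabla\phi|^2$ [12].

**(F3)** Let $\nu=e^{-W}$ with $W$ smooth on $\mathbb R^d$, and let $L=\Delta-\nabla W\cdot\nabla$. The functions $Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$. They satisfy $\mathbb E(Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u^\top\nabla^2W\,\nabla u]$. See [10].

**(F4)** Let $h:\mathbb R^d\to\mathbb R$ be convex and $z\sim\mathcal N(0,I)$. Ehrhard's inequality [16], applied to sublevel sets, shows that
$$\psi(s)=\inf\{x:\mathbb P(h(z)\le x)\ge\Phi(s)\}$$
is convex and nondecreasing. The variable $h(z)$ has the law of $\psi(\zeta)$ with $\zeta\sim\mathcal N(0,1)$. Since $\log\Phi$ is concave, $\vartheta(t)=\psi(\Phi^{-1}(e^t))$ is also convex and nondecreasing on $t<0$.

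## Appendix B. Convergence of the Mean-Field Dynamics

At $\theta=(0,I)$, let $\bar z$ and $S$ be the mean and covariance of $\nu\propto e^{-H}q_\theta$. Then $0\prec S\preceq I$ and

$$\delta(\theta)^2=|\bar z|^2+\tfrac12\lambda(1+\alpha)\|S/\lambda-I\|_F^2. \tag{4}$$

Unless stated otherwise, constants in this appendix depend only on $\beta$.

### B.1 Descent

*Proof of Lemma 3.1.* Up to an additive constant,

$$\mathcal D(m,C)=-\log\int e^{-H(x)-\frac12(x-m)^\top C^{-1}(x-m)}dx+\tfrac\lambda2\log\det C. \tag{5}$$

Take $\theta=(0,I)$ and $(m',C')=\mathcal T\theta$. Let $s_i\in(0,1/\lambda]$ be the eigenvalues of $S/\lambda$. The corresponding eigenvalues of $C'$ are $c_i=\alpha^2+(1-\alpha^2)s_i$. Since $\bar z-m'=\alpha\bar z$, Jensen's inequality under $\nu$ gives

$$\mathcal D(\theta)-\mathcal D(\mathcal T\theta)\ge\frac\lambda2\sum_i\Big(s_i-\frac{s_i}{c_i}-\log c_i\Big)+\frac12\bar z^\top(I-\alpha^2C'^{-1})\bar z .$$

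The $i$-th summand equals $\int_1^{c_i}(s_i-x)x^{-2}dx$, which is at least $\frac12\lambda^2(1-\alpha^2)(s_i-1)^2$. The last term is always nonnegative.

If some $s_i<\frac12$, the decrease is therefore at least $\lambda^3\tau/16$. Otherwise the last term is at least $\frac14(1-\alpha^2)|\bar z|^2$, and (4) shows that the decrease is at least $\lambda^3\tau\delta^2/4$.

Dividing by $\tau$ and letting $\alpha\to1$ gives the bound for the flow. Along the flow, $-2C\preceq\dot C\preceq2\beta C$, so $C$ stays in a compact subset of $\{C\succ0\}$ on bounded time intervals. For such $C$, we have $\mathcal D\to\infty$ as $|m|\to\infty$. Thus $m$ stays bounded too, and the flow is global. ∎

### B.2 Lemmas on the Linearization

*Proof of Proposition 4.1.* If $z\sim\nu$ and $\xi$ is an independent standard Gaussian, then $\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,\xi$ is 1-uniformly log-concave with a smooth positive density. Its moments converge to those of $\nu$ as $\varepsilon\to0$. We may thus assume that (F3) applies.

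Put $X=|\mathbb E\nabla\phi|^2$ and $Y=\mathbb E|\nabla\phi-\mathbb E\nabla\phi|^2$. By (F2),

$$\operatorname{Var}\phi\le p(X+Y). \tag{6}$$

For $u\in C_c^\infty$, apply (F2) to each $\partial_iu$ in (F3). This gives
$$\mathbb E(Lu)^2\ge|\mathbb E\nabla u|^2+(1+1/p)\,\mathbb E|\nabla u-\mathbb E\nabla u|^2.$$
By density and integration by parts,

$$\operatorname{Var}\phi=\sup_u\big\{2\mathbb E[\nabla\phi\cdot\nabla u]-\mathbb E(Lu)^2\big\}\le X+\frac p{1+p}Y, \tag{7}$$

where we maximized separately over the mean and the centered part of $\nabla u$. Averaging (6) and (7) with weights $\frac{1-p}{1+p^2}$ and $\frac{p+p^2}{1+p^2}$ proves the claim. ∎

**Lemma B.1.** *There are $\delta_1,K>0$ such that, whenever $\delta=\delta(\theta)\le\delta_1$, we have $Dv(\theta)=-\mathcal A+\mathcal R$. In the inner product at $\theta$, the operator $\mathcal A$ is self-adjoint with spectrum in $[\mu-K\delta,\,1+\alpha]$, and $\|\mathcal R\|\le K\delta$.*

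*Proof.* Take $\theta=(0,I)$. For $u=(b,B)$ and $u'=(b',B')$, define
$$\phi_u(z)=b\cdot(z-\bar z)+\tfrac12(z-\bar z)^\top B(z-\bar z),\qquad [u',u]=b'\cdot b+\tfrac\lambda2\operatorname{tr}(B'B).$$
The derivative of $\log q_\theta$ in direction $u$ is $\phi_u+(B\bar z)\cdot z$, up to a constant. Differentiating the mean and covariance of $\nu$ gives
$$\langle u',Dv\,u\rangle_\theta=\operatorname{Cov}_\nu(\phi_{u'},\phi_u)-[u',u]+\operatorname{Cov}_\nu\big(\phi_{u'},(B\bar z)\cdot z\big).$$
The first two terms define $-\mathcal A$, and the last defines $\mathcal R$.

By (4), $\|S-\lambda I\|\le K\delta$. Note also that $2\sqrt\lambda/(1+\lambda)=1-\mu$. Proposition 4.1 with $p^2=\|S\|$ yields
$$\operatorname{Var}_\nu\phi_u\le\frac{2p}{1+p^2}\Big(|b|^2+\tfrac12\operatorname{tr}(BSB)\Big)\le(1-\mu+K\delta)[u,u].$$
Since $\|u\|_\theta^2\le[u,u]\le(1+\alpha)\|u\|_\theta^2$, this bounds the spectrum of $\mathcal A$ once $K\delta_1\le\mu$. Cauchy–Schwarz and $|\bar z|\le\delta$ bound $\mathcal R$. ∎

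### B.3 Proof of Theorem 4.2

**Contraction of the residual.** Let $\alpha<1$. Suppose that $\delta=\delta(\theta)\le\delta_0$, where $\delta_0=\delta_0(\beta,\mu')\le\mu'/2$ is small. Along the segment $\theta^s=\theta+sv(\theta)$, $0\le s\le\tau$, the local norms agree up to a factor $1+K\tau\delta$.

As long as $\delta(\theta^s)\le\delta_1$, Lemma B.1 bounds $Dv$ by a constant, and hence $\delta(\theta^s)\le K\delta$. If $K\delta_0<\delta_1$, continuity shows that this holds on the whole segment. Now
$$v(\mathcal T\theta)=\frac1\tau\int_0^\tau\big(I+\tau Dv(\theta^s)\big)v(\theta)\,ds.$$
Since $\tau(1+\alpha)\le1$, Lemma B.1 gives

$$\delta(\mathcal T\theta)\le(1-\tau\mu+K\tau\delta)\,\delta\le(1-\tau\mu')\,\delta. \tag{8}$$

For the flow, $\dot v=Dv\,v$, and the local norm changes at relative rate at most $K\delta$. Thus $\dot\delta\le-\mu'\delta$ under the same hypothesis.

**Convergence.** By Lemma 3.1 and $\mathcal D\ge0$, every orbit reaches $\{\delta\le\delta_0\}$ by time $t_0=16\mathcal D(\theta_0)/(\lambda^3\delta_0^2)$. From then on (8) applies, and each step has length at most $2\tau\delta$. The length of the orbit after time $t\ge t_0$ is therefore at most
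$$(2\delta_0/\mu')\,e^{-\mu'(t-t_0)}\le e^{-\mu'(t-t_0)}.$$
The same bound holds for the flow. By completeness the orbit converges, and its limit is a zero of $v$.

**Uniqueness.** The zeros of $v$ do not depend on $\alpha$, so take $\alpha=0$. At any zero, Lemma B.1 gives $\|D\mathcal T\|\le1-\mu$. Each zero therefore has an open basin of attraction. These basins are disjoint and cover the connected set $\Theta$, so there is exactly one. Finally, $\mathcal D$ decreases along every orbit, so $\theta_*$ is its global minimizer. ∎

*Proof of Corollary 4.3.* Take $\beta=a/(1-a)$ and the log-concave target $\pi\propto\tilde\pi^{\,1-a}$. Differentiating (5) shows that the stationary points of $\mathcal D$ are exactly the zeros of $v$. ∎

## Appendix C. Stability of Finite Ensembles

Assume $\alpha=0$ and Assumption 4.4. After translating, dilating and adding a constant, we have $I\preceq\nabla^2H\preceq\kappa I$ and $\min H=H(0)=0$.

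In C.1 and C.2, constants depend only on $(\beta,\kappa)$. We take $K_0$ large after fixing these constants. The notation $o(\cdot)$ refers to $K_0\to\infty$, uniformly in $d$, $\theta$ and admissible $J$.

### C.1 Lemmas on One Step

Write $C=AA^\top$ and $x_j=m+Az_j$, with $z_j$ independent standard Gaussians. Set
$$h(z)=H(m+Az)-H(m),\qquad g=A^\top\nabla H(m),\qquad\sigma=|g|+\operatorname{tr}C.$$
Let $w_j\propto e^{-h(z_j)}$ be the normalized weights, and let $\hat S$ be the weighted covariance of the $z_j$. Primes denote the next state, so $C'=A\hat SA^\top/\lambda$. We have

$$g\cdot z\le h(z)\le g\cdot z+\tfrac\kappa2|Az|^2. \tag{9}$$

In particular, $|h(z_j)|\le\sigma\Xi$, where $\Xi=\kappa(1+\max_j|z_j|^2)$.

By (F4), write $h(z_j)=\psi(\zeta_j)$ with $\zeta_j$ independent standard normals. Define
$$u=\sqrt{(\log J)/300},\qquad a=\psi'(-u).$$
The slope $a$ measures the saturation of the Softmax.

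Let $r=\sqrt{\lambda/(8\kappa)}$ and $\hat g=g/|g|$, taking any unit vector if $g=0$. In an eigenbasis of $A^\top A$, the set
$$\{y-r\hat g:\ |y_i|\le r\text{ for all }i,\ g\cdot y\le0\}$$
has Gaussian measure at least $e^{-Kd}$. On this set, (9) gives $h\le-r|g|+\frac\lambda4\operatorname{tr}C$. Hence, for some $u_0=K\sqrt d\ge3$ and $c_1>0$,

$$\psi(-u_0)\le\tfrac\lambda2\operatorname{tr}C-c_1\sigma,\qquad\psi(-u)\le\psi(-u_0)-au/2. \tag{10}$$

The second inequality uses convexity and $u\ge2u_0$.

Split the particles into $d+1$ fixed groups of size $N$ or $N+1$, where $N=\lfloor J/(d+1)\rfloor$. Let $\mathcal E$ be the event that, in every group and for both $s\in\{u_0,u\}$, a fraction at least $e^{-s^2}$ of the $\zeta_j$ lie below $-s$. Since $\Phi(-s)\ge2e^{-s^2}$ for $s\ge3$, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le e^{-\sqrt J}$. Consequently $\|\Xi\mathbf 1_{\mathcal E^c}\|_4\le1/J$.

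**Lemma C.1 (Energy).** *Let $\mathcal U=H(m)+\frac\lambda2\operatorname{tr}C$. Then $\sigma+au\le K\mathcal U$ and $\mathcal U'-\mathcal U\le\sigma\Xi$. On $\mathcal E$,*
$$\mathcal U'-\mathcal U\le-c_1\sigma+\min\{u_0^2,\ u^2-au/2\}.$$

*Proof.* We have $|g|^2\le2\kappa H(m)\operatorname{tr}C$. Also, (10) and $\psi\ge-H(m)$ give $au\le2\mathcal U$. This proves the first claim.

Strong convexity gives $\mathcal U'\le\sum_jw_jH(x_j)$. Since $\sum_jw_j\log(Jw_j)\ge0$,
$$\mathcal U'-\mathcal U+\tfrac\lambda2\operatorname{tr}C\le\sum_jw_jh(z_j)\le-\log\Big(\frac1J\sum_je^{-h(z_j)}\Big).$$
The right side is at most $\sigma\Xi$. On $\mathcal E$, it is at most $\psi(-s)+s^2$ for $s\in\{u_0,u\}$. Now apply (10). ∎

**Lemma C.2 (Smallest Eigenvalue).** *Let $\mathcal L=\log^+\|\hat S^{-1}\|$. At every state,*
$$\|\mathcal L\|_4\le K\big[(1+a/u)\log(d+1)+\log(u+\sigma)+\sigma/J\big].$$

*Proof.* We show that every group carries some weight, and that one point drawn from each group gives a nondegenerate simplex.

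*Group weights.* Let $Z_k$ be the sum of $e^{-h(z_j)}$ over group $k$. Let $U_{k,1}\le U_{k,2}\le\cdots$ be the values of $\Phi(\zeta_j)$ in that group. Let $M\ge2$ be the least integer such that
$$i/(MN)\le U_{k,i}\le Mi/N\qquad\text{for all }k,i.$$
For $x\ge2$, binomial tail bounds give $\mathbb P(U_{k,i}<i/(xN))\le(2e/x)^i$ and $\mathbb P(U_{k,i}>xi/N)\le e^{-xi/8}$. Therefore $\mathbb P(M>x)\le K(d+1)/x$.

Compare groups $k$ and $l$. For $i\ge M^2$, we have $U_{l,\lfloor i/M^2\rfloor}\le U_{k,i}$. These indices thus contribute at most $M^2Z_l$ to $Z_k$. The remaining indices contribute at most $M^2e^\Delta Z_l$, where $\Delta\geq0$ is the gap between the smallest values of $h$ in the two groups.

On $\mathcal E$, the smallest $\zeta_j$ of each group lies in $(-\infty,-u]$. On this interval $\psi'\le a$ and $(\log\Phi)'\ge u$, so $\Delta\le2(a/u)\log M$. Off $\mathcal E$, we use $\Delta\le2\sigma\Xi$. Thus $W=\min_kZ_k/\sum_lZ_l$ satisfies

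$$\log(1/W)\le\log(2d+2)+2(1+a/u)\log M+2\sigma\Xi\mathbf 1_{\mathcal E^c}. \tag{11}$$

*The simplex.* From group $k$, draw a point $y_k$ with probabilities $e^{-h(z_j)}/Z_k$. Unconditionally, $y_0,\dots,y_d$ are independent. Their densities have the form
$$p_k(z)\propto e^{-|z|^2/2}\;\mathbb E\frac{e^{-h(z)}}{e^{-h(z)}+Z},$$
where $Z$ is the total weight of the other members of the group. Hence $|\nabla\log p_k|\le|z|+|\nabla h(z)|$.

We have $|\nabla h(z)|\le|g|+\kappa|z|\operatorname{tr}C$ and $\mathbb E|y_k|\le\mathbb E\max_j|z_j|\le Ku$. It follows that $\int|\nabla p_k|\le Ku(1+\sigma)$. The same quantity bounds every one-dimensional marginal density of $y_k$. The distance $D_k$ from $y_k$ to the affine hull of the other points therefore satisfies $\mathbb P(D_k\le x)\le Ku(1+\sigma)x$.

Put $\Sigma=\sum_k(y_k-\bar y)(y_k-\bar y)^\top$, where $\bar y$ is the average of the $y_k$. The $k$-th barycentric coordinate has gradient $\Sigma^{-1}(y_k-\bar y)$, whose length is $1/D_k$. Summing squares gives $\operatorname{tr}\Sigma^{-1}=\sum_kD_k^{-2}$. Consequently,

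$$\big\|\log^+\|\Sigma^{-1}\|\big\|_4\le K\big[\log(d+1)+\log(u+\sigma)\big]. \tag{12}$$

Finally, $\hat S\succeq W\,\mathbb E[\Sigma\mid z_1,\dots,z_J]$, and $\Sigma\mapsto\log^+\|\Sigma^{-1}\|$ is convex. Jensen's inequality, (11) and (12) complete the proof. ∎

**Lemma C.3 (Unsaturated States).** *Suppose $a\le4u$ and $\sigma\le u^2$. On an event $\mathcal F$ of probability at least $1-J^{-1/5}$,*
$$\|C'^{-1}\|\le(1+o(1))\,\lambda\,(\|C^{-1}\|+\kappa).$$

*Proof.* Let $\omega=e^{-h(z)}/\mathbb Ee^{-h(z)}$. We have $\mathbb Ee^{-h}\ge e^{-\psi(-u)-u^2}$ and $\psi(\zeta)\ge\psi(-u)+a\zeta$. Thus
$$\|\omega\|_4\le e^{u^2+2a^2}\le e^{33u^2}\le J^{1/8}.$$
The empirical average of $\omega\cdot(1,z,zz^\top)$ has total variance at most $Kd^2J^{-3/4}$. By Chebyshev's inequality, it lies within $J^{-1/4}$ of its mean with probability at least $1-J^{-1/5}$.

Let $S$ be the exact covariance of $z$ under the weight $\omega$. Since $\mathbb E[\omega|z|^2]\le KdJ^{1/8}$, on this event $\|\hat S-S\|\le KdJ^{-1/8}$. By (F1),
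$$S\succeq(I+\kappa A^\top A)^{-1}\succeq(1+\kappa u^2)^{-1}I.$$
Hence $\hat S\succeq(1-o(1))(I+\kappa A^\top A)^{-1}$, which gives the claim. ∎

### C.2 Return to a Compact Set

**Lemma C.4.** *There are constants $B>0$ and $p\in(1,\frac32]$, and a compact set $\mathcal C\subset\Theta$ independent of $J$, with the following property. Put*
$$V=\mathcal U+Bd\log^+\|C^{-1}\|+d.$$
*At every state, $\|V'\|_2\le KV$. The hitting time $T$ of $\mathcal C$ satisfies $\mathbb E_\theta T^p\le V(\theta)^p$.*

*Proof.* The increment of $\log^+\|C^{-1}\|$ is always at most $\mathcal L$. For each $\theta\notin\mathcal C$, we will find a number $0<\Gamma\le KV$ and a random variable $D$ such that

$$V'-V+1\le D,\qquad\mathbb ED\le-c\Gamma,\qquad\|D\|_2\le K\Gamma. \tag{13}$$

*Unsaturated states.* Suppose $a\le4u$ and $\sigma\le u^2$, and take $\Gamma=\sigma+d$. Put $R=\max\{e,2\kappa/\beta\}$ and $b=\frac12\log\frac{1+\beta}{1+\beta/2}$.

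On $\mathcal F$, the increment of $\log^+\|C^{-1}\|$ is at most $K$. It is at most $-b$ if $\|C^{-1}\|\ge R$. Choose $B$ so that $Bbd\ge u_0^2+2d$. By Lemma C.1, on $\mathcal E\cap\mathcal F$,
$$V'-V+1\le\begin{cases}-c_1\sigma-d&\text{if }\|C^{-1}\|\ge R,\\-c_1\sigma+Kd&\text{in all cases.}\end{cases}$$
For a large constant $R'$, this is at most $-c\Gamma$ outside
$$\mathcal C=\{\|C^{-1}\|\le R,\ \sigma\le R'd\}.$$
This set is compact because $|g|\ge|m|/\sqrt R$ on it.

Off $\mathcal E\cap\mathcal F$, use the bound $u_0^2+\sigma\Xi\mathbf 1_{\mathcal E^c}+Bd\mathcal L+1$. Here Lemma C.2 gives $\|\mathcal L\|_4\le K\log J$. By Hölder's inequality, the contribution of this event has $L^2$ norm at most $KdJ^{-1/20}\log J=o(1)$. This proves (13).

*Saturated states.* Otherwise, take $\Gamma=\sigma+au\ge u^2$. If $a>4u$, then $u^2-au/2\le-au/4$. If $a\le4u$ and $\sigma>u^2$, then $\Gamma\le5\sigma$ and $u_0^2=o(\sigma)$. In both cases, Lemma C.1 gives $\mathcal U'-\mathcal U\le-c\Gamma$ on $\mathcal E$.

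Since $1+a/u\le2\Gamma/u^2$ and $u^2\ge K_0d\log(d+1)/300$, Lemma C.2 gives $d\|\mathcal L\|_4=o(\Gamma)$. Thus (13) holds with
$$D=-c\Gamma\mathbf 1_{\mathcal E}+\sigma\Xi\mathbf 1_{\mathcal E^c}+Bd\mathcal L+1.$$
The estimates in the two cases also give $\|V'\|_2\le KV$ everywhere, including on $\mathcal C$.

*The hitting time.* Set $Y_n=V(\theta^J_n)+n$. For $x\ge-1$ and $1\le p\le2$, we have $(1+x)^p\le1+px+(p-1)x^2$. Before time $T$, (13) therefore implies
$$\mathbb E[Y_{n+1}^p\mid\theta^J_n]\le Y_n^p-Y_n^{p-1}\Gamma\big(c-(p-1)K\big).$$
For $p$ close to $1$, the stopped process $Y_{n\wedge T}^p$ is a supermartingale. It dominates $(n\wedge T)^p$, which proves the claim. ∎

### C.3 Proof of Theorem 4.5

**Ergodicity.** The transition kernel is the image of $q_\theta^{\otimes J}$ under a map that does not depend on $\theta$. These Gaussian laws are mutually equivalent. For $\theta$ in a compact set, they dominate a common nonzero measure. The chain is thus irreducible and aperiodic, and compact sets are small.

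By Lemma C.4, the chain hits $\mathcal C$ from every state, and the expected return time is bounded on $\mathcal C$. It is therefore positive Harris recurrent. An aperiodic positive Harris chain converges in total variation to its unique invariant law from every state [17, Chapter 13].

**A contracting metric.** From now on, constants may depend on $f$, $\beta$ and $\theta_0$. By Lemma B.1, $\|D\mathcal T\|\le r<1$ on a small ball around $\theta_*$, and this ball is forward invariant. By Theorem 4.2 and compactness, any compact set enters it within a fixed number of steps.

Hence $\|D\mathcal T^n\|\le Kr^n$ on each compact set. Integrating along minimizing geodesics shows that
$$\mathsf d_*(\theta,\tilde\theta)=\sum_{n\ge0}r^{-n/2}\,\mathsf d(\mathcal T^n\theta,\mathcal T^n\tilde\theta)$$
is equivalent to the Euclidean distance on compact sets. The map $\mathcal T$ contracts $\mathsf d_*$ by the factor $\sqrt r$.

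Let $\mathcal K$ be a closed $\mathsf d_*$-ball around $\theta_*$ containing $\mathcal C$ and $\theta_0$. It is compact because $\mathsf d_*\ge\mathsf d$. The set $\mathcal T\mathcal K$ lies in its interior.

**Excursions.** The functions $e^{-H(x)}(1,x,xx^\top)$ are bounded, and $\int e^{-H}q_\theta$ is bounded below on $\mathcal K$. Hoeffding's inequality gives

$$\sup_{\theta\in\mathcal K}\mathbb P_\theta(|\theta'-\mathcal T\theta|>s)\le Ke^{-cJs^2},\qquad0<s\le1. \tag{14}$$

In particular, the probability of leaving $\mathcal K$ in one step is at most $Ke^{-cJ}$. Decompose according to the last visit to $\mathcal K$. Lemma C.4, Markov's inequality and Hölder's inequality give, for every $n$,

$$\mathbb P(\theta_n^J\notin\mathcal K)\le\sum_{i\ge1}i^{-p}\sup_{\theta\in\mathcal K}\mathbb E_\theta\big[\mathbf 1_{\{\theta'\notin\mathcal K\}}V'^p\big]\le Ke^{-cJ}. \tag{15}$$

**The uniform bound.** Let $e_n=\mathsf d_*(\theta_n^J,\theta_n)\mathbf 1_{\{\theta_n^J\in\mathcal K\}}$. The mean-field orbit stays in $\mathcal K$. Contraction, (14) and (15) yield
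$$\|e_{n+1}\|_2\le\sqrt r\,\|e_n\|_2+KJ^{-1/2}.$$
Since $e_0=0$, we get $\sup_n\|e_n\|_2\le KJ^{-1/2}$. Together with (15), this is the first bound.

For $\theta,\tilde\theta\in\mathcal K$, Pinsker's inequality gives $\|q_\theta^{\otimes k}-q_{\tilde\theta}^{\otimes k}\|_{\rm TV}\le K\sqrt k\,|\theta-\tilde\theta|$. Conditioning on $\theta_n^J$ gives the second bound. ∎

## Appendix D. Collapse of Smaller Ensembles

Now $f$ is any finite convex function. We keep the notation $h,z_j,w_j,\hat S$, and take $A$ to be the lower triangular Cholesky factor of $C$. Constants in D.1 and D.2 are absolute, and $d$ is large. Put
$$\varepsilon=(\log d)^{-6/5},\qquad N=\lceil\varepsilon d\rceil,\qquad k=\lceil\varepsilon N\rceil.$$
Then $4N<d<J$ and $\log J\le\varepsilon^2k\le N$.

Sort the unnormalized weights $e^{-h(z_j)}$ as $y_1\ge\dots\ge y_J$, and define
$$Z_i=\sum_{j>i}y_j,\qquad P=\log(Z_0/Z_N),\qquad Q=\log(Z_N/Z_{4N}).$$

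### D.1 The Decay of the Softmax Weights

Convexity implies that if the heaviest $N$ particles carry substantial weight, then the next $3N$ carry a non-negligible part of the remainder.

**Lemma D.1.** $\ \mathbb EP\le K\log N\,(\mathbb EQ+N^{-1/3})$.

*Proof.* By (F4), we may write $y_i=e^{-\vartheta(t_i)}$, where $e^{t_1}\le\dots\le e^{t_J}$ are uniform order statistics. Put
$$a=\vartheta'(t_{N+1}),\qquad a'=\vartheta'(t_{2N+1})\ge a,\qquad q=Ny_{N+1}/Z_N\le N.$$

*The first $N$ weights.* Given $t_{N+1},\dots,t_J$, the ratios $U_i=e^{t_i-t_{N+1}}$ for $i\le N$ are ordered independent uniforms. Convexity gives $y_i\le y_{N+1}U_i^{-a}$. With $M=\sum_{i\le N}U_i^{-1}$, we have $\sum_iU_i^{-a}\le M^{\max(a,1)}$. Hence
$$P\le\log(1+qM/N)+(a-1)_+\log M.$$

We have $\mathbb E\log(1+M)\le K\log N$. For a uniform $U$ and $s\le1$, we also have $\mathbb E\log(1+s/U)\le s(2+\log(1/s))$. When $q\le1$, apply this with $s=q/N$ and use the subadditivity of $\log(1+x)$. In all cases we obtain

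$$\mathbb EP\le K\log N\;\mathbb E\big[(q\wedge1)+(a-1)_++1/N\big]. \tag{16}$$

*Regular order statistics.* Let $\mathcal G$ be the event that $|t_i-\log(i/J)|\le N^{-1/3}$ for all $i>N$. Chernoff's bound and a union bound give $\mathbb P(\mathcal G^c)\le N^{-2}$.

On $\mathcal G$, for $j>4N$, we have $y_j\le y_{\lceil j/2\rceil}\exp\{-a'(\log2-3N^{-1/3})\}$. Summing over $j$ and using $Q\ge\log(Z_{2N}/Z_{4N})$ gives

$$(a'-1)_+\le2Q+6N^{-1/3}\qquad\text{on }\mathcal G. \tag{17}$$

If in addition $Q\le1$, then $a'\le4$, so $y_{2N}\ge e^{-4}y_{N+1}$. In that case $Q\ge1-Z_{2N}/Z_N\ge e^{-4}q$. Thus $q\wedge1\le e^4Q$ on $\mathcal G$.

*The remaining event.* It remains to bound $\mathbb E[a\mathbf 1_{\mathcal G^c}]$. With $R=2\log J+2$, it is at most $RN^{-2}+\mathbb E(a-R)_+$. Define
$$\Delta=\int_{t_{N+1}}^{t_{2N+1}}(\vartheta'(t)-R)_+\,dt.$$
The gap $t_{i+1}-t_i$ is exponential with rate $i$ and independent of $t_{i+1}$. Tonelli's theorem gives
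$$\mathbb E\Delta=\sum_{i=N+1}^{2N}\frac1i\,\mathbb E(\vartheta'(t_i)-R)_+\ge\tfrac12\mathbb E(a-R)_+.$$

On the other hand, $\Delta\le\log(y_{N+1}/y_{2N+1})\le Q+\log J$, and $\Delta=0$ unless $a'>R$. On $\mathcal G\cap\{a'>R\}$, (17) gives $Q\ge\log J$. Therefore $\mathbb E\Delta\le2\mathbb EQ+N^{-2}\log J$. Substituting these estimates into (16) proves the lemma. ∎

### D.2 Volumes of Dimension $d$ and $k$

A subscript $[k]$ denotes the leading $k\times k$ block of a matrix.

**Lemma D.2.** *There are integrable functions $R_1,R_2$ of $z_1,\dots,z_J$ alone, with $\mathbb ER_i\le K\varepsilon\log(1/\varepsilon)$, such that*
$$\tfrac1d\log\det\hat S\le-(1-5\varepsilon)(P+Q)+R_1,\qquad\tfrac1k\log\det\hat S_{[k]}\ge-P-R_2.$$

*Proof.* *Upper bound.* Let $b=\max_j|z_j|^2$ and $s=4N/d\le5\varepsilon$. The matrix $\sum_jw_jz_jz_j^\top$ dominates $\hat S$ and has trace at most $b$. Restricting it to a subspace orthogonal to the $4N$ heaviest points shows that its $d-4N$ smallest eigenvalues sum to at most $be^{-P-Q}$.

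Apply the arithmetic–geometric mean inequality separately to these eigenvalues and to the others. This proves the first bound with
$$R_1=\log(b/d)-s\log s-(1-s)\log(1-s).$$
The estimate on $\mathbb ER_1$ follows from $\mathbb E\sqrt b\le\sqrt d+\sqrt{2\log J}$.

*Lower bound.* For any vector $e$, the quantity $e^\top\hat Se=\min_x\sum_jw_j(e\cdot z_j-x)^2$ is nondecreasing, concave and homogeneous in the weights. Cap each $w_j$ at the $N$-th largest weight. The remaining mass is at least $e^{-P}$. After normalization, all entries are at most $1/N$, so the capped vector is a convex combination of uniform vectors on sets $I$ of size $N$.

Let $S_I$ be the empirical covariance of the first $k$ coordinates of $\{z_j:j\in I\}$. Concavity of $\log\det$ proves the second bound with
$$R_2=-\frac1k\min_{|I|=N}\log\det S_I.$$

For fixed $I$, Bartlett's decomposition shows that $\det S_I$ is a product of independent variables $\chi^2_{N-i}/N$, for $1\le i\le k$. Since $\mathbb E(\chi_l^2)^{-k}\le(l-2k)^{-k}$ for $l>2k$, summing over $I$ gives
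$$\mathbb Ee^{k^2R_2}\le J^N(1-3k/N)^{-k^2}.$$
Jensen's inequality yields $\mathbb ER_2\le N\log J/k^2+Kk/N\le K\varepsilon$. ∎

### D.3 Proof of Theorem 4.6

Put $X=\frac1d\log\det C$, $Y=\frac1k\log\det C_{[k]}$ and $\Lambda=\log(1+\beta)$. Since $A$ is lower triangular,
$$X'-X=\Lambda+\tfrac1d\log\det\hat S,\qquad Y'-Y=\Lambda+\tfrac1k\log\det\hat S_{[k]}.$$
Both increments are at most $\Lambda+\log^+\max_j|z_j|^2$. Their expectations are therefore defined in $[-\infty,\infty)$.

Lemma D.1 gives $\mathbb EQ\ge2\eta\,\mathbb EP-N^{-1/3}$, with $\eta=c/\log d$. As $d\to\infty$, we have $\varepsilon\log(1/\varepsilon)=o(\eta)$. Lemma D.2 then gives, uniformly in $f$ and $\theta$,
$$\mathbb E_\theta(X'-X)\le\Lambda-(1+\eta)\mathbb E_\theta P+o(\eta),\qquad\mathbb E_\theta(Y'-Y)\ge\Lambda-\mathbb E_\theta P-o(\eta).$$
Consequently, for $d\ge d_0(\beta)$,

$$\mathbb E_\theta(X'-X)\le(1+\eta)\,\mathbb E_\theta(Y'-Y)-\eta\Lambda/2. \tag{18}$$

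**No invariant law.** Suppose the chain starts from an invariant law, so that $X$ and $X'$ have the same distribution. Clip both to $[-L,L]$. The positive and negative parts of the clipped difference have equal means. Monotone convergence as $L\to\infty$, with the integrability of $(X'-X)_+$, gives $\mathbb E(X'-X)=0$. Likewise $\mathbb E(Y'-Y)=0$. This contradicts (18).

**Decay of the determinant.** Now assume Assumption 4.4, and let $K$ depend on everything except $n$. Since $w_iw_j\le e^{-|h(z_i)-h(z_j)|}$,
$$\operatorname{tr}C'\le\lambda^{-1}\|C\|\sum_{i<j}e^{-|h(z_i)-h(z_j)|}\,|z_i-z_j|^2.$$

Along a top right singular vector of $A$, the second derivative of $h$ is at least $\beta\ell\|C\|$. Thus $h(z)$ falls in any given interval of length $s$ with probability at most $K\sqrt{s/\|C\|}$. The expectation of the sum above therefore tends to zero as $\|C\|\to\infty$, uniformly in $m$.

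It follows that $\mathbb E_\theta\operatorname{tr}C'\le\frac12\operatorname{tr}C+K$. Since $Y\le\log\operatorname{tr}C$, this gives $\sup_n\mathbb EY_n<\infty$. Summing (18) over $n$ steps yields $\mathbb EX_n\le K-n\eta\Lambda/2$, and multiplying by $d$ proves the theorem. ∎
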